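# Near-Tight Limits of Dropout-Robust Sortition Between the Sum and the Maximum

Claude

*Autonomous unpublished manuscript*

## Abstract

The members of a citizens' assembly must be chosen before anyone knows who will drop out. Gambhir, Flanigan and Roth guard against arbitrarily correlated dropouts by computing a near-optimal fractional panel and rounding it. Their loss is the largest quota violation, while earlier work used the sum. We determine how far this approach extends when violations are aggregated by an $\ell_q$ norm.

For $q\in\{1,\infty\}$ the fractional problem is tractable and, when dropout probabilities are known, rounding costs $O(|F|)$ seats for $|F|$ features. Both steps meet barriers for every fixed $1<q<\infty$, including the root-mean-square loss. First, we construct instances with known dropout probabilities, panel size $k$ and $O(\log k)$ features in which every panel, facing its own worst-case dropouts, is $\sqrt k/\mathrm{polylog}\,k$ seats worse than the fractional optimum. This is tight up to the logarithmic factors. Second, the optimal loss is NP-hard to compute. When estimated dropout probabilities lie in $[d,1-d]$, the best polynomial-time approximation ratio for the fractional problem is $d^{-(1-1/q)+o(1)}$ as $d\to0$, assuming the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$.

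## 1 Introduction

A *citizens' assembly* asks a small group of ordinary people to deliberate on public policy. Its members, the ***panel***, are drawn by lot from a ***pool*** of volunteers, a process called *sortition*. Organizers want the panel to have a given size $k$ and to meet *quotas* on features such as age and education. They also want volunteers to have comparable chances of selection.

**The dropouts problem.** Some panelists withdraw after it is too late to recruit others. Assos et al. (2025) studied this problem with independent dropouts, scoring the resulting panel by the *sum* of its normalized quota violations. Gambhir, Flanigan and Roth (2025), henceforth GFR, let an adversary correlate the dropouts arbitrarily, subject to constraints on the marginals. They score a panel by its *largest* violation. Their algorithm solves a fractional relaxation of the resulting minimax problem and then rounds the solution.

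**Our goal.** Each loss has a drawback. The maximum cannot tell one violated quota from twenty equally violated ones. The sum cannot tell the absence of an entire group from a small shortfall in each of many groups. The usual compromise is an $\ell_q$ norm, such as the root-mean-square violation. The fractional problem stays convex–concave for every $q$, so one might expect GFR's approach to carry over. Each of its two steps raises a question.

**Question 1.** *How close to the fractional optimum can an actual panel come?*

**Question 2.** *How close to the fractional optimum can an efficient algorithm come?*

### 1.1 Approach and Contributions

We answer both questions up to lower-order factors. The sum and the maximum turn out to be the only $\ell_q$ losses for which either step is easy in general.

Below, $F$ is the set of features and $\gamma$ bounds the error in the estimated dropout probabilities. One *seat* of loss is the reciprocal of the smallest upper quota.

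| | $q=1$ | fixed $1<q<\infty$ | $q=\infty$ |
|---|---|---|---|
| Cost of rounding ($\gamma=0$, $O(\log k)$ features, fractional size $O(k)$) | $O(\log k)$ seats | $\tilde\Theta(\sqrt k)$ seats | $O(\log k)$ seats |
| Best efficient ratio for the fractional problem (estimates in $[d,1-d]$) | $1$ | $d^{-(1-1/q)+o(1)}$ | $1$ (GFR) |

The ratios allow an arbitrarily small additive error. The lower bound in the second row assumes the Small-Set Expansion Hypothesis (SSEH) and $\mathrm P\neq\mathrm{NP}$.

**Contribution I: An integrality gap exponential in the number of features.** In Section 3 we show that for $1<q<\infty$, every panel can be $2^{\Omega(|F|)}$ seats worse than the fractional optimum, even when $\gamma=0$ (Theorem 1). Theorem 2 gives a nearly matching upper bound, and a bound of $6|F|$ seats for $q\in\{1,\infty\}$.

*Key challenge 1.* The gap is a vanishing fraction of the loss, so we must know the adversary's optimum very precisely. We build an instance in which it has exponentially many exactly optimal strategies. Each drops volunteers according to a majority vote of their features.

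*Key challenge 2.* A panel only has to do no *worse* than the fractional panel against each strategy. We therefore need a one-sided discrepancy bound, which eigenvalue estimates alone do not give. We obtain one by showing that very few integer vectors have small one-sided discrepancy, and then choosing a pool that excludes them.

**Contribution II: The approximability of the fractional problem.** In Section 4 we give a $2d^{-(1-1/q)}$-approximation when the estimates lie in $[d,1-d]$ (Theorem 3). Under SSEH and $\mathrm P\ne\mathrm{NP}$, its exponent is optimal for every $\gamma$ (Theorem 4). The hardness applies to *finding* a panel. Without SSEH, we show that computing the optimal loss is NP-hard (Proposition 5).

### 1.2 Additional Related Work

GFR's rounding guarantee bounds the expected deviation of one quota at a time, under a distribution fixed before rounding. Our rounding bounds concern the direct problem posed in their introduction, where the adversary sees the panel. Without dropouts, Flanigan et al. (2020) round with error $O(|F|)$ using the method of Beck and Fiala (1981).

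Our upper bounds combine classical tools: that method, the contraction principle, the dual formula of Meilijson and Nádas (1979), and the extension of Lovász (1983). The lower bounds are the main contribution. We know of no earlier ones for these intermediate losses.

Our gap is related to approximating zonoids with few segments (Bourgain, Lindenstrauss and Milman, 1989). The idea of using the spectrum of the matrix $|\langle x,y\rangle|$ on the Boolean cube is due to Li, Wang and Woodruff (2019), who prove lower bounds for two-sided approximation.

Optimizing over couplings is NP-hard for several other cost families (Altschuler and Boix-Adserà, 2020). Our reduction starts from the work of Raghavendra, Steurer and Tulsiani (2012). It uses a connection between small-set expansion and hypercontractivity, in the spirit of Barak et al. (2012), and the self-reduction argument of Selman (1979).

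## 2 Model

**Instance.** We use the model of GFR. There is a pool $N$ of $n$ agents, and each feature in $F$ partitions $N$ according to its values. Let $\mathrm{FV}$ be the set of feature-value pairs and $m=|\mathrm{FV}|$. Each $j\in\mathrm{FV}$ has a group $N_j\subseteq N$ and integer quotas $1\le\ell_j\le u_j$. A quota is *tight* if $\ell_j=u_j$. The panel size is encoded by a feature with a single value and tight quota $k$.

Agents who agree on all features have the same *type*, and $T$ is the number of types in the pool. A *fractional panel* is a vector $\mathbf p\in[0,1]^n$. We identify a panel $K\subseteq N$ with its indicator vector.

### 2.1 The Adversary

We are given estimates $\tilde{\mathbf d}\in[0,1]^n$ and a radius $\gamma\in[0,1]$. The set $\Delta(\tilde{\mathbf d},\gamma)$ contains every distribution over dropout sets $D\subseteq N$ whose marginals $\mathbf d$ satisfy $\max_i|d_i-\tilde d_i|\le\gamma$ and $\sum_i d_i=\sum_i\tilde d_i$. When $\gamma=0$, only the correlations are unknown.

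### 2.2 The $\ell_q$ Loss

The surviving mass and the violation of group $j$ are
$$S_j(\mathbf p;D)=\sum_{i\in N_j\setminus D}p_i,\qquad \mathrm{viol}_j(\mathbf p;D)=\frac{\max\{0,\ \ell_j-S_j,\ S_j-u_j\}}{u_j}.$$
The loss is
$$h_q(\mathbf p;D)=\Big(\frac1m\sum_j\mathrm{viol}_j(\mathbf p;D)^q\Big)^{1/q},\qquad \mathcal L_q(\mathbf p)=\max_{\delta\in\Delta(\tilde{\mathbf d},\gamma)}\mathbb E_{D\sim\delta}\,h_q(\mathbf p;D),$$
with $h_\infty=\max_j\mathrm{viol}_j$. GFR use $h_\infty$, and $mh_1$ is the linear deviation of Assos et al.

Let $\mathrm{OPT}^{\rm frac}_q$ and $\mathrm{OPT}^{\rm int}_q$ be the minima of $\mathcal L_q$ over $[0,1]^n$ and $\{0,1\}^n$. Adding or removing one panelist changes the loss by at most $1/u_{\min}$, where $u_{\min}=\min_ju_j$. This is the unit we call a seat.

Constants in asymptotic notation may depend on $q$, and on the parameter $\eta$ of Theorem 4.

## 3 The Cost of Rounding

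### 3.1 The Instance

Fix $1<q<\infty$ and a large odd integer $r$. Put
$$Q=\{\pm1\}^r,\qquad P=2^r,\qquad b=r^4P/2,\qquad k=r^3b,\qquad\gamma=0.$$
The instance also depends on an integer $U=\Theta(b/r)$ and a function $w:Q\to\{3,4\}$ with $w(x)=w(-x)$. Both are chosen in Appendix B. There are four *layers* $\lambda\in\{1,2,3,4\}$ and four kinds of agents.

- **Blocks** ($\tilde d_i=1/2$). For each $(e,\sigma)\in J:=[r]\times\{\pm1\}$ there is a block of $b$ agents.
- **Probes** ($\tilde d_i=1/2$). Each probe has a label $x\in Q$ and is *active* in $w(x)$ layers. There is one probe for each label $x$ and each set of $w(x)$ layers.
- **Fillers** ($\tilde d_i=0$). There are $2U$ of these.
- **Neutral agents** ($\tilde d_i=0$). There are $k$ of these.

The following *core* groups have tight quotas.

| Group | Members | Quota |
|---|---|---|
| $G_{e,\sigma,\lambda}$ | block $(e,\sigma)$, and probes active in $\lambda$ with $x_e=\sigma$ | $2b$ |
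| $A_\lambda$ | fillers, and probes active in $\lambda$ | $U$ |
| $n_0=\lceil4^{q+1}\rceil$ filler groups | fillers | $4U$ |

The groups $G_{e,+1,\lambda}$ and $G_{e,-1,\lambda}$ are two values of one feature. Every other core group has its own feature. Each of these features has one further value, held by all remaining agents, with quota $[1,2k]$. We also include the size quota.

For large $r$ we have $n\le2k$, $m=\Theta(r)$, $T=\Theta(2^r)$ and $u_{\min}=U$.

### 3.2 Lower and Upper Bounds

**Theorem 1 (Integrality Gap).** *Fix $1<q<\infty$. For every large odd $r$ there is an instance with $\gamma=0$, $\tilde{\mathbf d}\in\{0,\frac12\}^n$, $4r+O(1)$ features with at most three values each, $k=r^72^{r-1}$ and $n\le2k$, such that*
$$\mathrm{OPT}^{\rm int}_q-\mathrm{OPT}^{\rm frac}_q\ \ge\ \Omega\Big(\frac{2^{r/2}}{r^7}\Big)\cdot\frac1{u_{\min}}.$$
*In particular, the gap is $\Omega(\sqrt k/\log^{11}k)$ seats and $\Omega(\sqrt T/\log^7T)$ seats.*

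*Proof sketch.* Consider a fractional panel that treats all labels equally. Because $q>1$, the adversary wants the sum of the $q$th powers of the violations to be the same in every outcome. It therefore always drops exactly $r$ blocks. Because $q$ is finite, every violation counts, so it also drops the probes that overlap those blocks most.

This gives one optimal strategy for each $y\in Q$. Under it, the marginal cost of a probe is proportional to $w(x)$ times the deviation of $|\langle x,y\rangle|$ from its mean. A good panel must contain many probes. For a suitable $w$, every large set of probes has a large total cost for some $y$. The full proof is in Appendices B.1–B.4. ∎

**Theorem 2 (Rounding).** *Let $\gamma=0$ and $\mathbf p\in[0,1]^n$. In each of the following cases there exists a random panel $K$ with $\Pr[i\in K]=p_i$ for all $i$ that meets the stated bound.*

*(a) For $q\in\{1,\infty\}$, always $\mathcal L_q(K)\le\mathcal L_q(\mathbf p)+6|F|/u_{\min}$.*

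*(b) For $1<q<\infty$,*
$$\mathbb E\,\mathcal L_q(K)\le\mathcal L_q(\mathbf p)+\frac{2\sqrt{q\min\{T,\,2\sum_ip_i\}}}{u_{\min}}.$$

*Proof sketch.* An optimal dual solution for the adversary's problem against $\mathbf p$ bounds the loss of every panel by a maximum of affine functions. For $q\in\{1,\infty\}$, only $O(m)$ sparse linear functions need to be preserved. For other $q$, we round each type separately and control all the functions together by the contraction principle. See Appendix B.5. ∎

Theorem 2 preserves selection probabilities, so it respects any bounds imposed on them. Part (b) shows that Theorem 1 is tight up to logarithmic factors. Part (a) shows that the same instances have a gap of only $O(\log k)$ seats under the sum or the maximum.

## 4 The Cost of Computation

In this section $q$ is a fixed rational number and algorithms are deterministic. As in GFR, the user may require all selection probabilities to lie in $[\alpha,\beta]$. The hardness results take $\alpha=0$ and $\beta=1$.

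**Theorem 3 (Approximation).** *Fix $1\le q<\infty$ and suppose $\tilde{\mathbf d}\in[d,1-d]^n$ with $d>0$. For any $\gamma,\alpha,\beta$, one can find $\mathbf p\in[\alpha,\beta]^n$ with*
$$\mathcal L_q(\mathbf p)\le2d^{-(1-1/q)}\min_{\mathbf p'\in[\alpha,\beta]^n}\mathcal L_q(\mathbf p')+\epsilon$$
*in time polynomial in the input size and $1/\epsilon$. For $q=1$ the ratio is $1$, with no assumption on $\tilde{\mathbf d}$.*

*Proof sketch.* We minimize the worst-case expectation of $h_q^q$. This function of $D$ is supermodular, so its worst coupling is explicit. See Appendix C.1. ∎

**Theorem 4 (Inapproximability).** *Assume SSEH and $\mathrm P\ne\mathrm{NP}$. Fix $1<q<\infty$ and $\eta>0$. For every large integer $1/d$ and every rational $\gamma\in[0,1]$, no polynomial-time algorithm always finds a fractional panel with*
$$\mathcal L_q(\mathbf p)\le d^{-(1-1/q)+\eta}\cdot\mathrm{OPT}^{\rm int}_q.$$
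*This holds even if every $\tilde d_i$ equals $d$, every feature has at most two values, and some panel meets all quotas before dropouts.*

*Proof sketch.* We turn a graph into a pool whose groups consist of the endpoints of random walks from a common start. If the graph splits into $1/d$ poorly expanding parts, dropping a random part causes loss $\Omega(d^{1/q})$. If small sets expand, every dropout set is spread evenly over the groups, and the loss is nearly $d$. We offer the algorithm two such pools and observe which it prefers. See Appendix C.2. ∎

**Proposition 5 (NP-Hardness).** *Fix $1<q<\infty$. It is NP-hard to compute $\mathrm{OPT}^{\rm frac}_q$ or $\mathrm{OPT}^{\rm int}_q$ within additive error $n^{-5}$, even if $\gamma=0$ and every $\tilde d_i=1/2$.*

The proof is in Appendix C.3.

## 5 Future Work

Theorem 1 is asymptotic. Its instances are far larger than real assemblies, and several of their groups are undersupplied. It would be useful to know the gap on realistic pools.

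Our rounding results assume $\gamma=0$, and the lower bound needs an adversary who sees the panel and not merely the lottery. Both lower bounds fix $q$, which leaves open how the barriers disappear as $q$ approaches $1$ or $\infty$ with the instance size. The average of the $s$ largest violations is another natural loss to classify.

## A Supplemental Materials from Section 2

We collect three facts about the adversary's problem. The first two are classical.

**Lemma A.1 (Threshold dropouts).** *Fix $\mathbf p$, marginals $\mathbf d$ and $1\le q<\infty$. Let $D_t=\{i:d_i>t\}$ with $t$ uniform in $[0,1]$. Among distributions with marginals $\mathbf d$, this one maximizes $\mathbb E\,\mathrm{viol}_j^q$ for all $j$ simultaneously. Each maximum is concave in $\mathbf d$.*

*Proof.* The map $D\mapsto\mathrm{viol}_j^q$ is a convex function of a sum with nonnegative weights, so it is supermodular. For a supermodular function, the threshold distribution maximizes the expectation, and the value is concave in the marginals (Lovász, 1983). ∎

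Define $a_i\in\mathbb R^m$ by $a_{ij}=\mathbb I(i\in N_j)/u_j$, and let $c(y)=-\sum_j\max\{y_j\ell_j,y_ju_j\}/u_j$. For compact $Y\subseteq\mathbb R^m$, put
$$h_Y(\mathbf p;D)=\max_{y\in Y}\Big[c(y)+\sum_{i\notin D}p_i\langle a_i,y\rangle\Big].$$
Three choices of $Y$ will be used.

- The dual unit ball of the norm $(\frac1m\sum_j|x_j|^q)^{1/q}$ gives $h_q$.
- The set $\{\pm\mathbf e_j:j\in\mathrm{FV}\}$ gives $h_\infty$, because the size quota is tight.
- The set $\{0,\pm\mathbf e_j\}$ gives $\mathrm{viol}_j$.

Let $\mathcal L_Y$ be the worst-case expectation of $h_Y$ when $\gamma=0$.

**Lemma A.2 (Dual certificate).** *For every $\mathbf p$ there are numbers $\theta_i$ with $|\theta_i|\le\max_{y\in Y}|\langle a_i,y\rangle|$ such that the functions $\psi_i(t)=(t-\theta_i)_++(1-\tilde d_i)\theta_i$ satisfy*
$$\mathcal L_Y(\mathbf x)-\mathcal L_Y(\mathbf p)\le\max_{y\in Y}\sum_i(x_i-p_i)\,\psi_i(\langle a_i,y\rangle)\qquad\text{for all }\mathbf x\in[0,1]^n.$$

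*Proof.* We have $t\,\mathbb I(i\notin D)\le(t-\theta_i)_++\theta_i\mathbb I(i\notin D)$. Hence, for all $\theta$ and $\mathbf x$,
$$\mathcal L_Y(\mathbf x)\le\max_{y\in Y}\Big[c(y)+\sum_ix_i\psi_i(\langle a_i,y\rangle)\Big].\tag{1}$$
Apply linear programming duality to the adversary's problem on the agents with $p_i>0$, and write the multipliers as $p_i\theta_i$. This gives
$$\mathcal L_Y(\mathbf p)=\max_D\Big[h_Y(\mathbf p;D)-\sum_ip_i\theta_i\big(\mathbb I(i\notin D)-1+\tilde d_i\big)\Big].$$
Maximizing over $D$ first shows that (1) is an equality at $\mathbf x=\mathbf p$. Moving $\theta_i$ to the nearest point of $[\min_y\langle a_i,y\rangle,\max_y\langle a_i,y\rangle]$ does not increase $\psi_i$ on that interval, so equality persists. Subtracting this equality from (1) proves the claim. ∎

**Lemma A.3 (Tangent test).** *For $1<q<\infty$ and $C\ge1$ there is $c_0>0$ with the following property. Suppose $H^*>0$, the random variable $H$ lies in $[0,CH^*]$, the random variable $X$ has mean zero, and always*
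$$H-H^*-X\le c_0(H-H^*)^2/H^*.\tag{2}$$
*Then $\mathbb E\,H^{1/q}\le(H^*)^{1/q}$.*

*Proof.* By Taylor's theorem, for a suitable $c_0$,
$$H^{1/q}\le(H^*)^{1/q}+\tfrac1q(H^*)^{1/q-1}\big[H-H^*-c_0(H-H^*)^2/H^*\big].$$
The bracket is at most $X$. Take expectations. ∎

## B Supplemental Materials from Section 3

### B.1 Notation and the Choice of $U$

For $B\subseteq J$ and $z\in[0,3]^Q$, write $|z|=\sum_xz_x$ and define
$$v_{e,\sigma}=\frac{1+\mathbb I((e,\sigma)\in B)}2-\frac1{2b}\sum_{x:\,x_e=\sigma}z_x,$$
$$\phi(B,z)=\sum_{(e,\sigma)\in J}v_{e,\sigma}^q+\Big(1+\frac{|z|}U\Big)^q+\frac{n_02^{-q}}4.$$
The term subtracted in $v_{e,\sigma}$ is $O(r^{-4})$, so $v_{e,\sigma}\in[1/4,1]$. Both $\phi$ and $\phi^{1/q}$ are convex in $z$.

To interpret $\phi$, take a panel containing all blocks and fillers. Suppose the blocks in $B$ drop out, the other blocks stay, and $z^\lambda_x$ is the surviving mass of probes with label $x$ that are active in layer $\lambda$. Then the sum of the $q$th powers of the core violations, which we call the *core sum*, is $\sum_\lambda\phi(B,z^\lambda)$.

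For $y\in Q$, let
$$B_y=\{(e,y_e):e\in[r]\},\qquad z^y_x=\tfrac14\,\mathbb I(\langle x,y\rangle<0).$$
Let $D_y$ consist of the blocks in $B_y$ and the probes with $\langle x,y\rangle>0$. Since $r$ is odd, the uniform distribution on $\{D_y,D_{-y}\}$ has the required marginals.

By symmetry, $g(\pi):=\phi(B_y,4\pi z^y)$ does not depend on $y$. Differentiating,
$$g'(1/4)=\frac{qP}2\Big[\frac1U\Big(1+\frac P{8U}\Big)^{q-1}-\frac\rho{2b}\Big].$$
Here $\rho$ is the average of $\sum_ev_{e,x_e}^{q-1}$ over $\{x:\langle x,y\rangle<0\}$, evaluated at $(B_y,z^y)$. It lies in $[4^{1-q}r,r]$ and does not depend on $U$.

The bracket decreases in $U$ and vanishes at some real $U^*\ge2b/\rho\ge r^3P$. It follows that $U^*=\Theta(b/r)$. Set $U=\lceil U^*\rceil$. Then $P/U=\Theta(r^{-3})$, and
$$|g'(1/4)|=O(P/U^2)=O\Big(\frac1{r^2b}\Big),\qquad g''=\Omega(P^2/U^2)=\Omega(r^{-6})\ \text{ on }[0,1].\tag{3}$$
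The second bound comes from the term $(1+|z|/U)^q$ alone. Finally, put
$$\phi^*=g(1/4)=\Theta(r),\qquad h^*=(4\phi^*/m)^{1/q}=\Theta(1).$$

Let $\mu_s=\mathbb E|x_1+\dots+x_s|$ for independent uniform signs. This is nondecreasing in $s$. Since $r$ is odd,
$$\mu_r-\mu_{r-1}=\Pr[x_1+\dots+x_{r-1}=0]\ge1/r.$$

### B.2 The Fractional Panel

**Lemma B.1.** *For every choice of $w$, $\mathrm{OPT}^{\rm frac}_q\le h^*$.*

*Proof.* Give mass $1$ to block agents and fillers. Give a probe mass $1/4$ if $w(x)=4$, and mass $1/12$ if $w(x)=3$. Every layer then has mass $1/4$ on every label.

Exactly half of the probe mass survives each $D_y$. We can therefore choose the neutral mass in $[k/2,k]$ so that the size quota holds exactly under every $D_y$. The quotas $[1,2k]$ are never violated, because their groups contain all neutral agents. Call this fractional panel $\mathbf p$.

Fix a feasible dropout distribution. Whenever a fraction of a block drops out, we may instead drop the whole block with that probability. By convexity, this does not decrease the expected loss. So an outcome is described by $B\subseteq J$ and the surviving probes, with $z^\lambda\in[0,1/4]^Q$. The quantities $t=|B|-r$ and $|z^\lambda|-P/8$ have mean zero.

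Let $s$ be the size violation. Then $s^q\le s\le(|t|b+P)/k=O(r^{-2})$. Put
$$\kappa=1-2^{1-q},\qquad\tau=2b/U-r+\kappa r/2=O(r).$$
We apply Lemma A.3 with $H^*=4\phi^*$ and
$$H=mh_q^q=\sum_\lambda\phi(B,z^\lambda)+s^q=O(r),$$
$$X=4(1-2^{-q})t+\frac{q\tau}{2b}\sum_\lambda\Big(|z^\lambda|-\frac P8\Big).$$
It remains to verify (2).

**Case 1: $t\ne0$.** We have $\phi(B,z)=\phi(B,0)+O(r^{-3})$ and $\phi(B,0)=\phi(B_y,0)+(1-2^{-q})t$. So both $H-H^*$ and $X$ equal $4(1-2^{-q})t+O(r^{-2})$. The left side of (2) is $O(r^{-2})$, while the right side is $\Omega(1/r)$.

**Case 2: $t=0$.** Let $\Psi(B,z)=\phi(B,z)-\frac{q\tau}{2b}(|z|-P/8)$. The left side of (2) equals
$$\sum_\lambda\big(\Psi(B,z^\lambda)-\phi^*\big)+s^q,\tag{4}$$
and we show that this is at most zero.

Define $y\in\{-1,0,1\}^r$ by $y_e=\mathbb I((e,1)\in B)-\mathbb I((e,-1)\in B)$. Exactly $(r+\langle x,y\rangle)/2$ of the pairs $(e,x_e)$ lie in $B$. Hence
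$$\sum_ev_{e,x_e}^{q-1}=r-\frac{\kappa r}2+\frac\kappa2\langle x,y\rangle+O(r^{-3}).$$
Also $\frac{2b}U(1+|z|/U)^{q-1}=\frac{2b}U+O(r^{-2})$. By the choice of $\tau$, uniformly in $z$,
$$\frac{\partial\Psi}{\partial z_x}=\frac{q\kappa}{4b}\big(-\langle x,y\rangle+O(r^{-2})\big).\tag{5}$$

*Suppose $y\in Q$.* Then $B=B_y$ and $|\langle x,y\rangle|\ge1$ for every $x$. Integrating (5) from $z^y$ to $z\in[0,1/4]^Q$ gives
$$\Psi(B,z)\le\phi^*-\frac{q\kappa}{8b}\sum_x|z_x-z^y_x|.$$
A probe whose status differs from its status in $D_y$ contributes its mass to this sum in at least one layer. There is no cancellation, since for a given label all such differences have the same sign. So $s\le\frac1k\sum_\lambda\sum_x|z^\lambda_x-z^y_x|$. As $k=r^3b$, expression (4) is at most zero.

*Suppose $y$ has a zero coordinate.* Take any $y'\in Q$. Integrating (5) from $0$, for both $B$ and $B_{y'}$, gives
$$\Psi(B,z)\le\Psi(B,0)+\frac{q\kappa P}{32b}\big(\mu_{r-1}+O(r^{-2})\big),$$
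$$\phi^*=\Psi(B_{y'},0)+\frac{q\kappa P}{32b}\big(\mu_r+O(r^{-2})\big).$$
Since $|B|=r$, we have $\Psi(B,0)=\Psi(B_{y'},0)$. Thus $\Psi(B,z)-\phi^*\le-\Omega(P/(rb))$. Meanwhile $s\le P/(r^3b)$, so (4) is again at most zero. ∎

### B.3 One-Sided Discrepancy and the Choice of $w$

Let $\bar Q$ be the set of the $\nu=P/2$ antipodal pairs $\{x,-x\}$. For $\xi\in\mathbb Z^{\bar Q}$ and $y\in\bar Q$, define
$$\mathrm{disc}(\xi,y)=\sum_{x\in\bar Q}\xi_x\big(|\langle x,y\rangle|-\mu_r\big).$$
For a panel $K$, let $\xi^K_x$ be $w(x)$ times the number of probes in $K$ with label $x$ or $-x$. Put $\Theta_r=\sqrt\nu/r^5$.

**Lemma B.2.** *There is a choice of $w$ such that every panel $K$ with $\sum_x\xi^K_x\ge\nu$ has $\max_y\mathrm{disc}(\xi^K,y)>\Theta_r$.*

*Proof.* In this proof, norms are the usual unnormalized ones.

**The spectrum.** Let $M$ be the $\bar Q\times\bar Q$ matrix with entries $|\langle x,y\rangle|$. Its eigenvectors are the characters $\chi_S$ with $|S|$ even. The eigenvalues are $\nu\hat f(S)$, where $f(x)=|x_1+\dots+x_r|$. For $S=\emptyset$ the eigenvalue is $\nu\mu_r\ge\nu$.

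Otherwise, assume by symmetry that $1\in S$. The identity
$$f(1,x')-f(-1,x')=\mathrm{Maj}(1,x')+\mathrm{Maj}(-1,x')$$
gives $\hat f(S)=\widehat{\mathrm{Maj}}(S\setminus\{1\})$.

Write $r=2a+1$, so that $\nu=4^a$. On sets of size $2i+1$, the Fourier coefficients of majority have absolute value $4^{-a}\binom{2a}a\binom ai/\binom{2a}{2i}$ (O'Donnell, 2014, Theorem 5.19). The eigenvalue therefore has absolute value
$$\frac{\binom{2a}a\binom ai}{\binom{2a}{2i}}=\frac{\binom{2i}i\binom{2a-2i}{a-i}}{\binom ai}\ge\frac{4^a}{r^22^a}=\frac{\sqrt\nu}{r^2},$$
where we used $\binom{2i}i\ge4^i/(2i+1)$. So $\|M\xi\|_2\ge\sqrt\nu\,r^{-2}\|\xi\|_2$ for all $\xi$.

**Counting.** Call $\xi\in\{0,\dots,24\}^{\bar Q}$ *flat* if $\max_y\mathrm{disc}(\xi,y)\le\Theta_r$. This notion does not depend on $w$. The entries of $\mathrm{disc}(\xi,\cdot)$ sum to zero, so for flat $\xi$ this vector has $\ell_1$ norm at most $2\nu\Theta_r$.

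Divide it by $r^2\Theta_r$ and round each entry toward zero. The result is an integer vector of $\ell_1$ norm at most $2\nu/r^2$. Call this vector, together with the number $\sum_x\xi_x$, the *signature* of $\xi$.

If $\xi$ and $\xi'$ have the same signature, then $\|M(\xi-\xi')\|_\infty\le2r^2\Theta_r$. By the spectral bound, $\|\xi-\xi'\|_2\le2r^4\Theta_r$. Since the vectors are integral,
$$\|\xi-\xi'\|_1\le\|\xi-\xi'\|_2^2\le4\nu/r^2.$$
At most $(2\nu+1)^L$ vectors in $\mathbb Z^\nu$ have $\ell_1$ norm at most $L$. So the number of flat vectors is at most
$$(24\nu+1)(2\nu+1)^{6\nu/r^2}=2^{O(\nu/r)}.$$

**Choosing $w$.** Choose $w$ uniformly and independently on the antipodal pairs. If $w(x)=3$, then $\xi^K_x\in\{0,3,\dots,24\}$. If $w(x)=4$, then $\xi^K_x\in\{0,4,8\}$. A nonzero entry thus determines $w(x)$.

A flat vector with sum at least $\nu$ has at least $\nu/24$ nonzero entries. The probability that it equals $\xi^K$ for some $K$ is therefore at most $2^{-\nu/24}$. For large $r$, a union bound over flat vectors finishes the proof. ∎

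### B.4 Proof of Theorem 1

Take $w$ from Lemma B.2 and fix a panel $K$. We bound $\mathcal L_q(K)$ from below using only the core sum.

**Adding blocks and fillers.** Adding a block agent never increases the core sum, since the groups $G_{e,\sigma,\lambda}$ cannot reach their quotas. Adding filler mass increases the four terms of the groups $A_\lambda$ at a total rate of at most $4q2^{q-1}/U$. It decreases the terms of the filler groups at a total rate of at least $n_0q2^{1-q}/(4U)$, which is no smaller. So we may assume that $K$ contains all blocks and fillers.

**Averaging the layers.** Let $\bar z_x\in[0,3]$ be the number of active probes of $K$ with label $x$, averaged over the four layers. Then $\bar z_x+\bar z_{-x}=\xi^K_x/4$. Put
$$\pi=|\bar z|/P,\qquad\bar z^y_x=\bar z_x\,\mathbb I(\langle x,y\rangle<0),\qquad\bar h(B,z)=(4\phi(B,z)/m)^{1/q}.$$
By convexity, $h_q(K;D_y)\ge\bar h(B_y,\bar z^y)$.

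**Case 1: $\pi<1/8$.** The adversary draws $y\in Q$ uniformly and plays $D_y$. Multiplying labels coordinatewise by $y$ turns $B_y$ into $B_{\mathbf 1}$. It turns $\bar z^y$ into a random vector with mean $4\pi z^{\mathbf 1}$. Jensen's inequality gives $\mathcal L_q(K)\ge(4g(\pi)/m)^{1/q}$.

By (3), $g(\pi)\ge\phi^*+\Omega(r^{-6})$. Hence $\mathcal L_q(K)\ge h^*+\Omega(r^{-7})$.

**Case 2: $\pi\ge1/8$.** Now $\sum_x\xi^K_x=4P\pi\ge\nu$, so some $y$ has $\mathrm{disc}(\xi^K,y)>\Theta_r$.

At the point $(B_y,z^y)$, symmetry shows that $v_{e,\sigma}$ takes one value $v_1$ on $B_y$ and one value $v_0$ off $B_y$. Put $\kappa'=v_1^{q-1}-v_0^{q-1}=1-2^{1-q}+O(r^{-4})$. At this point, for every $x$ with $\langle x,y\rangle<0$,
$$\frac{\partial\phi}{\partial z_x}=\frac{q\kappa'}{4b}\big(|\langle x,y\rangle|-\mu_r\big)+\frac{2g'(1/4)}P.$$
The slope follows by counting the pairs $(e,x_e)$ in $B_y$. The constant follows because these $P/2$ derivatives sum to $g'(1/4)$.

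The adversary plays $D_y$ and $D_{-y}$ with equal probability. Bound the convex function $\bar h$ from below by its tangent planes at $z^y$ and $z^{-y}$. Every label survives in exactly one of the two outcomes, so
$$\mathcal L_q(K)\ge h^*+\frac{h^*}{2q\phi^*}\Big[\frac{q\kappa'}{16b}\,\mathrm{disc}(\xi^K,y)-O\big(|g'(1/4)|\big)\Big].$$
By (3), the right side is $h^*+\Omega(\Theta_r/(rb))$.

Since $b=\Theta(rU)$, both cases give $\mathcal L_q(K)\ge h^*+\Omega(2^{r/2}/(r^7U))$. Lemma B.1 completes the proof. ∎

### B.5 Proof of Theorem 2

Write $X_i=\mathbb I(i\in K)$.

**Part (a).** We use the following form of the Beck–Fiala argument. If every column of a matrix has absolute sum at most $L$, then $\mathbf p$ has an unbiased rounding that changes the value of every row by at most $L$.

To see this, call a row *active* if its absolute sum over the fractional coordinates exceeds $L$. There are fewer active rows than fractional coordinates. Move within their kernel, by a mean-zero step, until another coordinate becomes integral, and repeat. A row changes only after it becomes inactive, and then by at most $L$.

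For $q=\infty$, apply Lemma A.2 with $Y=\{\pm\mathbf e_j\}$. Form the row $(\psi_i(0))_i$ and the $2m$ rows $(\psi_i(\pm a_{ij})-\psi_i(0))_i$. All entries are at most $1/u_{\min}$ in absolute value, and each column has at most $2|F|+1$ nonzero entries. Each linear function in Lemma A.2 is the sum of two rows. So the loss rises by at most $(4|F|+2)/u_{\min}\le6|F|/u_{\min}$.

For $q=1$, Lemma A.1 gives $\mathcal L_1=\frac1m\sum_j\mathcal L_{\{0,\pm\mathbf e_j\}}$. Apply Lemma A.2 to each term. Term $j$ yields three rows, supported on $N_j$, with entries at most $2/u_{\min}$ in absolute value. The column sums are at most $6|F|/u_{\min}$, which gives the bound.

**Part (b).** Apply Lemma A.2 with $Y$ the dual ball. Round the types independently, as follows. Order the agents of a type $\tau$ by $\theta_i$, and lay out consecutive intervals of lengths $p_i$. Select the agents whose intervals meet a uniformly shifted copy of $\mathbb Z$. Then $\mathbb EX_i=p_i$, and every prefix sum of $X_i-p_i$ has absolute value at most $1$.

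The random function $Z_\tau(t)=\sum_{i\in\tau}(X_i-p_i)\psi_i(t)$ has mean zero. Its slopes are these prefix sums, so its Lipschitz constant satisfies $\Lambda_\tau\le\min\{1,\sum_{i\in\tau}(X_i+p_i)\}$. Therefore
$$\mathbb E\sum_\tau\Lambda_\tau^2\le\min\Big\{T,\ 2\sum_ip_i\Big\}.$$

Let $a_\tau$ be the common vector of type $\tau$, and let $\varepsilon_\tau$ be independent uniform signs. Then
$$\begin{aligned}\mathbb E\,\mathcal L_q(K)-\mathcal L_q(\mathbf p)&\le\mathbb E\max_{y\in Y}\sum_\tau Z_\tau(\langle a_\tau,y\rangle)\\&\le2\,\mathbb E\max_{y\in Y}\sum_\tau\varepsilon_\tau Z_\tau(\langle a_\tau,y\rangle)\\&\le2\,\mathbb E\max_{y\in Y}\sum_\tau\varepsilon_\tau\Lambda_\tau\langle a_\tau,y\rangle.\end{aligned}$$
The second step is symmetrization. The third is the contraction principle, applied conditionally on $K$: in an expected supremum of a randomly signed sum, a $\Lambda$-Lipschitz function may be replaced by $t\mapsto\Lambda t$ (Meir and Zhang, 2003).

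The last maximum is the normalized $q$-norm of $\sum_\tau\varepsilon_\tau\Lambda_\tau a_\tau$. By Khintchine's inequality, each coordinate has $L_q$ norm over the signs at most $(q\sum_\tau\Lambda_\tau^2)^{1/2}/u_{\min}$. Jensen's inequality finishes the proof. ∎

## C Supplemental Materials from Section 4

### C.1 Proof of Theorem 3

Let $\Phi(\mathbf p,\mathbf d)=\int_0^1h_q(\mathbf p;D_t)^q\,dt$, with $D_t$ as in Lemma A.1. Let $\mathcal M(\mathbf p)=\max_{\mathbf d}\Phi(\mathbf p,\mathbf d)^{1/q}$, where $\mathbf d$ ranges over the feasible marginals.

The function $\Phi$ is convex in $\mathbf p$ and concave in $\mathbf d$. Its values and subgradients are polynomially bounded and can be computed by sorting $\mathbf d$. Projected subgradient descent–ascent therefore minimizes $\mathcal M^q$ within $\epsilon^q$, and hence $\mathcal M$ within $\epsilon$, in polynomial time.

Lemma A.1 and Jensen's inequality give $\mathcal L_q\le\mathcal M$, with equality for $q=1$. It remains to show that $\mathcal M\le2d^{-(1-1/q)}\mathcal L_q$.

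Let $\mathbf d'$ be the midpoint of $\tilde{\mathbf d}$ and a maximizer of $\Phi(\mathbf p,\cdot)$. It is feasible and lies in $[d/2,1-d/2]^n$. By concavity, $\Phi(\mathbf p,\mathbf d')\ge\mathcal M(\mathbf p)^q/2$.

The threshold distribution of $\mathbf d'$ puts probability at least $d/2$ on each of $N$ and $\emptyset$. Every violation is maximized at one of these two sets. So for all $D$,
$$h_q(\mathbf p;D)\le h_q(\mathbf p;N)+h_q(\mathbf p;\emptyset)\le\frac2d\,\mathcal L_q(\mathbf p).$$
Applying this to $q-1$ of the $q$ powers in $\Phi$ gives
$$\tfrac12\mathcal M(\mathbf p)^q\le\Phi(\mathbf p,\mathbf d')\le(2/d)^{q-1}\mathcal L_q(\mathbf p)^q.\qquad∎$$

### C.2 Proof of Theorem 4

We may assume $\eta<1-1/q$. For a regular graph on $V$, let $W$ be its random walk operator and $\mu$ the uniform measure. Norms and inner products on $V$ are taken with respect to $\mu$. The *expansion* of $S$ is the probability that one step from a uniform vertex of $S$ leaves $S$.

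SSEH was proposed by Raghavendra and Steurer (2010). We use its equivalent form due to Raghavendra, Steurer and Tulsiani (2012), as stated by Austrin, Pitassi and Wu (2011, Conjecture 2.19). For every positive integer $r$ and all $\varepsilon,\zeta>0$, it is NP-hard to distinguish between the following two kinds of regular graph.

- **Yes:** $V$ has a partition into $r$ sets of equal size, each of expansion at most $2\varepsilon$.
- **No:** every $S\subseteq V$ satisfies $\langle1_S,W1_S\rangle\le\Gamma_{1-\varepsilon/2}(\mu(S))+\zeta$.

Here $\Gamma_\rho(x)$ is the probability that two $\rho$-correlated standard Gaussians both fall below their $x$-quantile. Gaussian hypercontractivity gives $\Gamma_\rho(x)\le x^{2/(1+\rho)}$.

Set $r=1/d$, $\varepsilon=1/100$ and $\zeta=d^q$. With $a=1/400$, a No graph satisfies
$$\langle1_S,W1_S\rangle\le\mu(S)^{1+a}+\zeta\qquad\text{for all }S.\tag{6}$$

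**Lemma C.1 (No graphs).** *There are $t$ and $C$, depending only on $q$ and $\eta$, such that in every No graph, every $f:V\to[0,1]$ satisfies*
$$\|W^tf\|_q\le C\big((\mathbb Ef)^{1-\eta}+d\big).$$

*Proof.* Put $\eta_0=\min\{\eta,1/q\}/2$. Choose exponents $s_0<\dots<s_t=q$ with $1/s_0=1-\eta$, whose reciprocals have a common spacing $\sigma\le a\eta_0/3$. For consecutive exponents $s<s'$, put
$$\theta=1-1/s'+\sigma,\qquad\theta'=1/s+\sigma.$$
Then $\theta,\theta'\le1-\eta_0$ and $\theta+\theta'=1+3\sigma\le1+a\eta_0$.

Let $S$ and $S'$ have measures $x$ and $y$. Applying (6) to their union gives
$$\langle1_S,W1_{S'}\rangle\le4\min\big\{x,\ y,\ \max\{x,y\}^{1+a}\big\}+\zeta\le4x^\theta y^{\theta'}+\zeta.$$
For the last step when $x\le y$, use $\min\{x,y^{1+a}\}\le x^\theta y^{(1+a)(1-\theta)}$ and $(1+a)(1-\theta)\ge\theta'$. The other case is symmetric.

Now let $f,g:V\to[0,1]$. Since $s\theta'>1$, Markov's inequality gives $\int_0^1\mu(f>v)^{\theta'}dv=O(\|f\|_s)$. The same holds for $g$ and $\theta$, with the exponent $s'/(s'-1)$. Integrating over level sets, we obtain
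$$\langle g,Wf\rangle\le C_1\|g\|_{s'/(s'-1)}\|f\|_s+\zeta,$$
where $C_1$ depends only on $q$ and $\eta$.

Take $g=(Wf)^{s'-1}$ and write $Z=\|Wf\|_{s'}$. Then $Z^{s'}\le C_1Z^{s'-1}\|f\|_s+\zeta$, and so
$$Z\le C_1\|f\|_s+\zeta^{1/s'}\le C_1\|f\|_s+d.$$
Iterate $t$ times and use $\|f\|_{s_0}\le(\mathbb Ef)^{1-\eta}$. ∎

**Lemma C.2 (Yes graphs).** *In a Yes graph with parts $S_1,\dots,S_r$, there is $V'\subseteq V$ with $\mu(V')\ge24/25$ such that $W^t1_{S_l}\ge4^{-t}$ on $V'\cap S_l$ for every $l$.*

*Proof.* Starting from $S_l$, repeatedly delete a vertex that has less than a quarter of its edges inside the current set. Measured in units of the degree, the boundary starts at most $|S_l|/50$, and each deletion reduces it by at least $1/2$. So at most $|S_l|/25$ vertices are deleted. From any remaining vertex, a step stays among the remaining vertices with probability at least $1/4$. ∎

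**The instance.** Take two graphs, indexed by $b\in\{0,1\}$. We may assume they share a vertex set $V$. To arrange this, pass to $V_0\times V_1$, and let walk $b$ move coordinate $b$ while resampling the other coordinate uniformly. The conclusions of Lemmas C.1 and C.2 are preserved.

Let $R=r^2$ and $k=|V|R$. The pool has two *sides* $N^b=\{b\}\times V\times[R]$, and every $\tilde d_i=d$.

To generate a *bundle* on side $b$, pick a uniform $v\in V$ and run $R$ independent $t$-step walks from $v$ in graph $b$. If they end at $v_1,\dots,v_R$, the bundle is $\{(b,v_i,i):i\in[R]\}$.

Create one binary feature for each pair of outcomes of these experiments, one outcome per side. Its *small group* is the union of the two bundles and has tight quota $R$. The complement has tight quota $k-R$.

The instance has polynomial size, since $t$ and $R$ are constants. Either side alone meets every quota. Small groups make up at least a third of all groups.

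**Claim 1.** *If graph $b$ is a No graph, then $\mathcal L_q(N^b)=O(d^{1-\eta})$.*

Fix $D$. Let $f(v)$ be the fraction of $\{b\}\times\{v\}\times[R]$ that lies in $D$, and let $x=\mathbb Ef$. The size violation is $x$. Each complement has violation at most $xk/(k-R)\le2x$.

The violation of a small group is the dropped fraction of its bundle on side $b$. Given the start $v$, this is an average of $R$ independent indicators, with mean $W^tf(v)$. By Hoeffding's inequality, its $L_q$ distance from that mean is $O(R^{-1/2})=O(d)$. Lemma C.1 now gives $h_q(N^b;D)=O(x^{1-\eta}+d)$.

For every $\gamma$, the adversary must satisfy $\mathbb E|D|=2kd$. So $\mathbb Ex\le2d$, and Jensen's inequality proves the claim.

**Claim 2.** *If graph $b$ is a Yes graph and at least half of the mass of $\mathbf p$ lies on $N^b$, then $\mathcal L_q(\mathbf p)=\Omega(d^{1/q})$.*

Every agent lies in an $R/k$ fraction of the small groups. If $\sum_ip_i<k/2$, their average violation therefore exceeds $1/2$, and $h_q\ge1/6$ for every $D$.

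Otherwise, let $f(v)$ be the average of $\mathbf p$ over $\{b\}\times\{v\}\times[R]$, so that $\mathbb Ef\ge1/4$. Put $D_l=\{b\}\times S_l\times[R]$. The adversary follows each of these two plans with probability $1/2$.

1. Drop everyone with probability $d$, and otherwise drop no one.
2. Drop $D_l$ for a uniform $l$, and independently drop all of $N^{1-b}$ with probability $d$.

All marginals equal $d$. The set $\emptyset$ has probability at least $1/4$, and each $D_l$ has probability at least $d/4$.

Since all quotas are tight, $h_q$ is the norm of the vector of signed deviations. Apply the triangle inequality, restrict to the small groups, and use Jensen's inequality given the start $v$. This yields
$$h_q(\mathbf p;\emptyset)+h_q(\mathbf p;D_l)\ge\tfrac13\|W^t(f1_{S_l})\|_q.$$
By Hölder's inequality, the symmetry of $W$, and Lemma C.2,
$$\|W^t(f1_{S_l})\|_q\ge d^{1/q-1}\langle W^t1_{S_l},f1_{S_l}\rangle\ge d^{1/q-1}4^{-t}\,\mathbb E[f1_{V'\cap S_l}].$$
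Multiplying by $d/4$ and summing over $l$ gives
$$\mathcal L_q(\mathbf p)\ge\frac{4^{-t}}{12}\Big(\frac14-\frac1{25}\Big)d^{1/q}.$$

**The reduction.** Suppose an algorithm achieves ratio $d^{-(1-1/q)+2\eta}$. Run it on one Yes graph and one No graph. By Claim 1, its output has loss $O(d^{1/q+\eta})$. For small $d$, Claim 2 then forces strictly less mass onto the Yes side than onto the No side.

Given a Boolean formula, fix its first variable in both ways. Map the two resulting formulas to graphs, with satisfiable formulas going to Yes graphs and unsatisfiable ones to No graphs. Run the algorithm and keep the branch whose side receives less mass, breaking ties arbitrarily.

If the formula is satisfiable, so is the branch we keep. Repeating this for every variable finds a satisfying assignment whenever one exists, so $\mathrm P=\mathrm{NP}$. Replacing $\eta$ by $\eta/2$ proves the theorem. ∎

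### C.3 Proof of Proposition 5

Minimum bisection is NP-hard on cubic graphs (Bui et al., 1987). Given such a graph with edge set $E$, take its $n$ vertices as agents and set $k=n$. Add $n^3$ features that each give every agent its own value, with tight quota $1$. For each edge, add a binary feature separating its endpoints from the rest, with tight quotas $2$ and $n-2$.

No upper quota can be exceeded, so the whole pool is an optimal panel, both fractionally and integrally. For this panel,
$$H(D):=mh_q^q=n^3|D|+e(D),\qquad0\le e(D)\le3n+1.$$

Suppose $D$ is a bisection cutting $\chi$ edges. Each side contains $(|E|-\chi)/2$ edges. An edge with $i$ dropped endpoints contributes
$$f(i)=(i/2)^q+\Big(\frac{n/2-i}{n-2}\Big)^q.$$
So $e(D)=c_1-c_2\chi$, where $c_1$ and $c_2$ depend only on $n$ and $q$. By convexity,
$$c_2=\frac{f(0)+f(2)}2-f(1)\ge\frac12-2^{-q}>0.$$

Let $H^*=\Theta(n^4)$ be the value of $H$ at a minimum bisection, and let $X=n^3(|D|-n/2)$. If $D$ is a bisection, the left side of (2) is at most zero. Otherwise it is at most $3n+1$, while the right side is $\Omega(n^2)$.

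For large $n$, Lemma A.3 thus bounds the loss by $(H^*/m)^{1/q}$. Dropping a random side of a minimum bisection attains this value. Since $m=\Theta(n^4)$, different bisection widths give losses that differ by $\Omega(n^{-4})$. ∎
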